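# SMOOTH with Any Number of Inconsistent Soft Evidences: Geometric Convergence and the Quality of the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMOOTH is the algorithm of Peng, Zhang and Pan for belief update with inconsistent soft evidences. They proved that it converges for two evidences. They conjectured that it converges for any number $m$, and that its limit minimizes the summed I-divergence and total variation to the evidences as the smooth factor $\alpha$ tends to 1. We settle both parts, for finite variables under the usual dominance condition. SMOOTH converges geometrically for every $m$ and every $\alpha\in(0,1)$. The optimality claim, taken over distributions supported within the initial support, is true for $m=2$ and false for every $m\ge3$. Two weaker guarantees hold for all $m$ as $\alpha\to1$. The summed squared Hellinger distance is within a factor $O(m)$ of its minimum. For nearly consistent evidences, the excess I-divergence is at most quadratic in the minimum. Both orders are sharp.

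*Keywords:* Bayesian networks; soft evidence; inconsistent constraints; iterative proportional fitting.

## 1. Introduction

This paper studies belief update with soft evidences that contradict each other. A soft evidence prescribes the distribution of some of the variables. When several such evidences are consistent, the iterative proportional fitting procedure (IPFP) converges to the closest distribution that satisfies them all [7]. When they are inconsistent, it does not converge. Algorithm SMOOTH [12, 15] therefore mixes each evidence with the current marginal before fitting it. Each step is a virtual evidence update [5], so the algorithm can be run on a Bayesian network (BN) with any inference engine.

The closest earlier result is Theorem 7 of Peng, Zhang and Pan [12], which gives convergence for two evidences. Its proof compares consecutive steps in total variation, and it needs the two evidences to alternate. Directly after that theorem the authors conjecture that

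* **(C1)** SMOOTH converges for more than two evidences;
* **(C2)** as $\alpha\to1$, its limit minimizes the sum of the distances to the evidences, both in I-divergence and in total variation.

We know of no later proof or disproof of either statement.

Related procedures are better understood. Vomlel's GEMA [14] minimizes the summed I-divergence by an EM iteration. For two inconsistent marginals, the limit cycle of plain IPFP has been described by Gietl and Reffel [9], Brossard and Leuridan [4], Baradat and Ventre [2], and Hayashi, Hirai and Sakabe [10]. Replacing the arithmetic mixture in SMOOTH by an unnormalized geometric one gives the scaling algorithm for unbalanced optimal transport, whose convergence was studied by Chizat et al. [6] and Beier et al. [3]. That algorithm is coordinate ascent on the dual of a fixed convex program, and its analysis does not cover the arithmetic mixture.

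Our results, under the assumptions of Sec. 2, are the following.

1. We prove (C1). The evidences may be visited in any order in which each recurs, and the error decays geometrically in the number of completed rounds (Theorem 1).
2. We prove (C2) for two alternating evidences (Theorem 2).
3. We disprove both halves of (C2) for every $m\ge3$, using strictly positive data on at most two binary variables. The optimum can be missed by a factor proportional to $m$ (Theorem 3).
4. We give two approximation guarantees that take the place of (C2), one for all instances and one for nearly consistent instances, and show that their orders are sharp (Theorems 4 and 5).

Section 2 fixes the notation. Section 3 treats convergence, Sec. 4 the optimality conjecture, and Sec. 5 the approximation guarantees. Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Let $X$ be a finite set of variables, each with finitely many states, and let $Y^1,\dots,Y^m\subseteq X$. These subsets may overlap or coincide. We write $x^j$ for the restriction of an instantiation $x$ to $Y^j$, and $S^j$ for the marginal on $Y^j$ of a distribution or signed measure $S$. The $j$th soft evidence is a distribution $R^j$ of $Y^j$. Logarithms are natural, and $\langle S,f\rangle=\sum_xS(x)f(x)$.

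### 2.1. *Distances*

We use the I-divergence, the total variation and the squared Hellinger distance:

$$I(P\|Q)=\sum P\log\frac PQ,\qquad \delta(P,Q)=\sum|P-Q|,\qquad h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2 .$$

Both $\delta$ and $h$ are metrics, and marginalization does not increase them. The following inequalities are standard:

$$h^2\le\delta\le2,\qquad h^2\le I,\qquad \delta^2\le 2I,\qquad I(P\|Q)\le\sum\frac{(P-Q)^2}{Q}. \tag{1}$$

The last of them gives

$$I(P\|Q)\le(1+\sqrt M)^2\,h^2(P,Q)\qquad\text{if }P\le MQ. \tag{2}$$

We also use the nonnegative function $\psi(t)=t-1-\log t$, $t>0$.

### 2.2. *Algorithm SMOOTH*

Phase 1 of SMOOTH is ordinary IPFP and does not involve $\alpha$. Let $Q_0$ be its output, let $\Omega$ be the support of $Q_0$, and let $\Omega_j=\{x^j:x\in\Omega\}$. Our only assumption on $Q_0$ is that

$$\text{the support of }R^j\text{ is }\Omega_j\qquad(j=1,\dots,m). \tag{3}$$

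One inclusion in (3) is the dominance condition needed to define IPFP. The other holds once Phase 1 has visited every evidence. Our results therefore apply however many rounds Phase 1 takes.

**Definition 1** (Phase 2 of SMOOTH [12]). Let $\alpha\in(0,1)$ and $R_0^j=R^j$. Step $k\ge1$ selects an index $j=j_k$ and sets

$$R_k^j=\alpha R_{k-1}^j+(1-\alpha)Q_{k-1}^j,\qquad Q_k(x)=Q_{k-1}(x)\frac{R_k^j(x^j)}{Q_{k-1}^j(x^j)} . \tag{4}$$

For $i\ne j$ it sets $R_k^i=R_{k-1}^i$.

Step $k$ preserves all supports and makes $Q_k^{j_k}=R_k^{j_k}$. In Ref. 12 the order is *cyclic*, $j_k=1+(k-1)\bmod m$. We call an order *fair* if every index occurs infinitely often. A fair order splits into consecutive *rounds*, each ending as soon as it contains all $m$ indices. Let $n(k)$ be the number of rounds completed by step $k$.

Throughout, we put

$$\varepsilon=1-\alpha,\qquad c=\frac{\alpha}{1-\alpha},\qquad q=\min_{x\in\Omega}Q_0(x),\qquad r=\min_j\min_{y\in\Omega_j}R^j(y).$$

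**Definition 2.** Let $\mathbf P_\Omega$ be the set of distributions that vanish outside $\Omega$. The *aggregates* of $S\in\mathbf P_\Omega$ are

$$\Psi(S)=\sum_jI(R^j\|S^j),\qquad \Delta(S)=\sum_j\delta(R^j,S^j),\qquad H(S)=\sum_jh^2(R^j,S^j).$$

Their minima over $\mathbf P_\Omega$ are $\Psi_{\min}$, $\Delta_{\min}$ and $H_{\min}$.

Up to normalization, $\Psi$ is the I-aggregate of Refs. 12 and 14 with equal weights. We read (C2) as a statement about $\Psi$ and $\Delta$. When $Q_0$ is strictly positive, $\mathbf P_\Omega$ contains all distributions.

## 3. Convergence

The analysis rests on a quantity that is monotone at each instantiation separately:

$$\Phi_k(x)=Q_k(x)\prod_{j=1}^mR_k^j(x^j)^c\ \le1,\qquad x\in\Omega .$$

For $j=j_k$ and $y\in\Omega_j$, define the *gain*

$$g_k(y)=\log\frac{R_k^j(y)}{Q_{k-1}^j(y)}+c\log\frac{R_k^j(y)}{R_{k-1}^j(y)}. \tag{5}$$

**Lemma 1.** *For $j=j_k$ and $x\in\Omega$,*

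$$\log\Phi_k(x)-\log\Phi_{k-1}(x)=g_k(x^j)\ \ge\ \psi\!\left(\frac{Q_{k-1}^j(x^j)}{R_k^j(x^j)}\right)\ge0 .$$

So the gains are summable, and no probability on $\Omega$ can tend to zero. This leads to a strong form of (C1).

**Theorem 1.** *Assume* (3), *and let $m\ge1$ and $\alpha\in(0,1)$.*

(a) *There are $C<\infty$ and $\rho\in(0,1)$, depending only on $Q_0$, the evidences and $\alpha$, with the following property. For every fair order there is a distribution $Q_*$ with support $\Omega$ such that*

$$\delta(Q_k,Q_*)+\sum_j\delta(R_k^j,Q_*^j)\le C\rho^{\,n(k)}\qquad\text{for all }k .$$

(b) *Let $N=\sum_j|\Omega_j|$ and $L=\log(1/q)+mc\log(1/r)$. In cyclic order, for every $n\ge1$, one of the first $n$ rounds ends at a step $t$ with*

$$\max_j\delta(Q_t^j,R_t^j)\le\sqrt{2mNL/n}.$$

Part (a) allows zeros in $Q_0$. In that situation plain IPFP can fail to converge geometrically even for consistent evidences [2]. Part (b) bounds the time needed to make the smoothed evidences nearly consistent. The bound is polynomial in the size of the evidence tables, $\log(1/q)$, $\log(1/r)$ and $1/(1-\alpha)$.

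In the BN implementation, evidence $j$ is stored as a virtual evidence with cumulative likelihood

$$\Lambda_k^j=\prod_{l\le k,\ j_l=j}R_l^j/Q_{l-1}^j .$$

These likelihoods also converge.

**Corollary 1.** *For every fair order, each $\Lambda_k^j$ has a finite positive limit on $\Omega_j$. Moreover, $Q_*$ is the I-projection of $Q_0$ on the set of distributions with marginals $Q_*^1,\dots,Q_*^m$.*

## 4. Optimality of the Limit

We now fix $Q_0$ and the evidences, and let $\alpha\to1$. The limit $Q_*$ depends on $\alpha$.

### 4.1. *Two evidences*

Two evidences may conflict through shared variables or through the zeros of $Q_0$. Conjecture (C2) holds in both cases.

**Theorem 2.** *Assume* (3), *and let $m=2$ with cyclic order. Let $S$ minimize $\Psi$ on $\mathbf P_\Omega$. As $\alpha\to1$, we have $Q_*^j\to S^j$ for $j=1,2$, and*

$$\Psi(Q_*)\to\Psi_{\min},\qquad \Delta(Q_*)\to\Delta_{\min}.$$

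### 4.2. *Three or more evidences*

**Example 1.** Let $X$ be one binary variable and $Y^j=X$ for all $j$. By (4), $Q_k+c\sum_jR_k^j$ does not depend on $k$. Hence

$$Q_*=\frac{Q_0+c\sum_jR^j}{1+mc},$$

which tends to the mean of the evidences. Take $R^j(1)=1/4$ for $j<m$ and $R^m(1)=3/4$. Then $\Delta(Q_*)\to2(m-1)/m$. For $m\ge3$ this exceeds $\Delta(R^1)=1$.

The same formula shows that (C2) cannot be saved by reversing the I-divergence. For two evidences with $R^1(1)=1/2$ and $R^2(1)=1/10$ the mean is $3/10$, whereas $\sum_jI(S\|R^j)$ is least at $S(1)=1/4$.

The mean does minimize $\Psi$ in Example 1, so a different construction is needed for that aggregate.

**Example 2.** Let $X=(A,B)$ with $A,B$ binary. Let $m\ge3$, $\ell=\lfloor(m-1)/2\rfloor$ and $0<\sigma\le1/2$. The evidences are:

* $\ell$ evidences on $A$, each giving $A=1$ probability $1/8$;
* $\ell$ evidences on $B$, each giving $B=1$ probability $7/8$;
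* one uniform evidence on $A$, if $m$ is even;
* the evidence $R^m$ on $(A,B)$, with mass $(1-\sigma)/2$ on each state with $A=B$ and $\sigma/2$ on each other state.

For large $m$ it is best to sacrifice $R^m$. For small $\sigma$, however, SMOOTH reconciles the other evidences before the event $A\ne B$ can gain appreciable probability.

**Theorem 3.** *For every $m\ge3$ there is a $\sigma>0$ for which Example 2, in cyclic order and with any strictly positive $Q_0$, satisfies*

$$\liminf_{\alpha\to1}\Psi(Q_*)>\Psi_{\min},$$

*and also*

$$\liminf_{\alpha\to1}F(Q_*)\ge\frac m{50}F_{\min}>0\qquad\text{for each }F\in\{\Psi,\Delta,H\}.$$

Together with Example 1, this refutes both halves of (C2) for every $m\ge3$.

## 5. Guarantees for Any Number of Evidences

Fix a fair order, and put

$$\gamma^j=\frac1c\sum_{k:\,j_k=j}g_k,\qquad \beta=\frac{1-\alpha}{\alpha}\log\frac1q .$$

By Lemma 1, each $\gamma^j$ is finite and nonnegative. Note that $\beta\to0$ as $\alpha\to1$. Summing Lemma 1 over all steps gives

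$$\frac1c\log\frac{Q_*(x)}{Q_0(x)}+\sum_j\log\frac{Q_*^j(x^j)}{R^j(x^j)}=\sum_j\gamma^j(x^j),\qquad x\in\Omega. \tag{6}$$

In particular, $\sum_j\log Q_*^j(x^j)\ge\sum_j\log R^j(x^j)-\beta$. Whichever $x\in\Omega$ occurs, the final marginals thus have a total logarithmic score at least that of the evidences, up to $\beta$. It is known that incoherent forecasts are dominated by coherent ones under proper scoring rules [13]. Equation (6) shows that SMOOTH achieves weak domination up to this error. It also yields the following bounds.

**Theorem 4.** *Assume* (3). *For every $m$, every $\alpha\in(0,1)$ and every fair order:*

(a) $H(Q_*)\le576\,m\,H_{\min}+2\beta$.

(b) *If $\Psi_{\min}+\beta\le r/100$, then*

$$\Psi(Q_*)\le\Psi_{\min}+\beta+\frac{100\,(\Psi_{\min}+\beta)^2}{r}.$$

The factor in (a) does not depend on the number of variables or states. By Theorem 3, the worst-case Hellinger ratio as $\alpha\to1$ is therefore of order exactly $m$.

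Part (b) says that the I-divergence half of (C2) is correct to first order in the inconsistency. This is in line with the close agreement between SMOOTH and GEMA reported in Ref. 12. The quadratic term is needed.

**Theorem 5.** *There are a constant $c_0>0$ and strictly positive instances with two binary variables, $m=3$, $r\ge1/8$ and arbitrarily small $\Psi_{\min}>0$, such that in cyclic order and with any strictly positive $Q_0$,*

$$\liminf_{\alpha\to1}\Psi(Q_*)\ge\Psi_{\min}+c_0\Psi_{\min}^2 .$$

## 6. Conclusions

Under the dominance condition, SMOOTH converges geometrically for any number of soft evidences and any constant smooth factor. As $\alpha\to1$, its limit is optimal in both conjectured senses for two evidences. For three or more it need not be optimal in either. It remains within a factor $O(m)$ of the best Hellinger aggregate, and it is accurate to first order in the I-aggregate when the inconsistency is small. An application that needs the exact minimizer of $\Psi$ should use a method designed for that purpose, such as GEMA.

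We have not optimized the numerical constants. Two questions remain open: the best dependence of $\rho$ on the data, and whether $\limsup_{\alpha\to1}\Psi(Q_*)/\Psi_{\min}$ is bounded by a function of $m$ alone.

## Appendix

### Proof of Lemma 1.

The equality follows from (4) and (5). Fix $y$, and write $a=R_{k-1}^j(y)$, $b=Q_{k-1}^j(y)$ and $a'=\alpha a+\varepsilon b$. Then $c(a'-a)=\alpha(b-a)=b-a'$, so

$$c\log\frac{a'}a\ge c\,\frac{a'-a}{a'}=\frac b{a'}-1 .$$

Adding $\log(a'/b)$ gives $g_k(y)\ge\psi(b/a')$. □

### Proof of Theorem 1.

Put $d_k=\delta(Q_k,Q_{k-1})$ and $\mu=e^{-L}$. By Lemma 1, $Q_k\ge\Phi_k\ge\Phi_0\ge\mu$ on $\Omega$. Once index $j$ has been used, $R_k^j$ is a marginal of an iterate, so $R_k^j\ge\mu$ on $\Omega_j$ as well.

For $j=j_k$ we have $d_k=\delta(R_k^j,Q_{k-1}^j)$. Lemma 1 and (1) therefore give

$$\langle R_k^j,g_k\rangle\ge I(R_k^j\|Q_{k-1}^j)\ge d_k^2/2. \tag{A-1}$$

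*Step 1: part (b).* Given $j$ and $y\in\Omega_j$, choose $x\in\Omega$ with $x^j=y$. Lemma 1 at $x$ gives $\sum_{k:j_k=j}g_k(y)\le L$. Summing over $j$ and $y$ and using (A-1),

$$\sum_kd_k^2\le2NL. \tag{A-2}$$

In cyclic order, one of the first $n$ rounds thus has $\sum d_k^2\le2NL/n$. In that round, $\sum d_k\le\sqrt{2mNL/n}$ by the Cauchy–Schwarz inequality. At its last step $t$, each $R_t^j$ equals $Q_k^j$ for some $k$ in the round. This proves (b).

*Step 2: a decreasing divergence.* For $G\subseteq\{1,\dots,m\}$ and $S\in\mathbf P_\Omega$, let

$$V_k^G(S)=I(S\|Q_k)+c\sum_{j\in G}I(S^j\|R_k^j).$$

This plays the role that $I(S\|Q_k)$ has in Csiszár's proof for consistent evidences [7]. If $j_k\in G$ and $S\ge\mu$ on $\Omega$, then (5) and (A-1) give

$$V_{k-1}^G(S)-V_k^G(S)=\langle S^{j_k},g_k\rangle\ge\mu d_k^2/2. \tag{A-3}$$

If every index in $G$ has been used by step $t$, then (1) gives

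$$V_t^G(Q_t)\le\frac c\mu\sum_{j\in G}\delta(Q_t^j,R_t^j)^2. \tag{A-4}$$

*Step 3: a displacement bound.* We claim that there is a constant $K$, depending only on $m$, $c$ and $\mu$, such that

$$\delta(Q_s,Q_t)^2\le K\sum_{s<k\le t}d_k^2\qquad(s\le t). \tag{A-5}$$

Inequalities of this kind, and induction on the number of indices in use, come from the theory of products of orthogonal projections [1, 11].

Suppose that (A-5) holds with constant $K_{p-1}$ whenever $(s,t]$ uses at most $p-1$ distinct indices. We may take $K_0=0$. Let $(s,t]$ use a set $G$ of $p$ indices, and put $D=\sum_{s<k\le t}d_k^2$. Let $\tau$ be the first step such that $(s,\tau]$ uses all of $G$. The induction hypothesis and $d_\tau\le\sqrt D$ give

$$\delta(Q_s,Q_k)\le b\sqrt D\quad(s\le k\le\tau),\qquad b=\sqrt{K_{p-1}}+1 .$$

For $j\in G$, we have $R_\tau^j=Q_k^j$ for some $k\in(s,\tau]$. Hence $\delta(Q_\tau^j,R_\tau^j)\le2b\sqrt D$. By (1), (A-3) and (A-4),

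$$\tfrac12\delta(Q_\tau,Q_t)^2\le V_t^G(Q_\tau)\le V_\tau^G(Q_\tau)\le4cmb^2D/\mu .$$

So $K_p=b^2(1+\sqrt{8cm/\mu})^2$ works, and (A-5) holds with $K=K_m$.

*Step 4: part (a).* Let $T_s=\sum_{k>s}d_k^2$. By (A-2) and (A-5), the sequence $(Q_k)$ is Cauchy. Its limit satisfies $Q_*\ge\mu$ on $\Omega$ and $\delta(Q_s,Q_*)^2\le KT_s$.

Let $(s,t]$ be a round and $G=\{1,\dots,m\}$. Each $R_t^j$ equals $Q_k^j$ for some $k\in(s,t]$. Summing (A-3) over $k>t$ with $S=Q_t$, and then using (A-4) and (A-5), we get

$$\frac\mu2T_t\le V_t^G(Q_t)\le\frac{cmK}\mu(T_s-T_t).$$

Thus $T_t\le\rho^2T_s$ with $\rho^2=2cmK/(2cmK+\mu^2)$. It follows that

$$\delta(Q_k,Q_*)\le\sqrt{2KNL}\,\rho^{n(k)} .$$

Finally, if $n(k)\ge1$, each $R_k^j$ equals $Q_l^j$ for some $l$ with $n(l)\ge n(k)-1$. This gives the bound for the evidences. The case $n(k)=0$ is covered by taking $C\ge2(m+1)$. □

### Proof of Corollary 1.

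By (5),

$$\log\Lambda_k^j=\sum_{l\le k,\ j_l=j}g_l-c\log(R_k^j/R^j).$$

By Lemma 1 and Theorem 1, this has a finite limit $\log\Lambda^j$. Hence $Q_*(x)=Q_0(x)\prod_j\Lambda^j(x^j)$ on $\Omega$. If $S\in\mathbf P_\Omega$ has the same $m$ marginals as $Q_*$, then

$$I(S\|Q_0)-I(S\|Q_*)=\sum_j\langle Q_*^j,\log\Lambda^j\rangle=I(Q_*\|Q_0).$$

So $Q_*$ is the unique minimizer of $I(S\|Q_0)$ among such $S$. □

### Proof of Theorem 2.

We build a reference trajectory from $S$ and show that SMOOTH stays close to it. The levels used below correspond to the block structure of the IPFP limit cycle [2, 4, 10], but we do not rely on those results.

*Step 1: the minimizer.* Since $\Psi(S)<\infty$, the ratios $u^j=R^j/S^j$ are finite and positive on $\Omega_j$. The derivative of $\Psi$ at $S$ toward the point mass at $x\in\Omega$ is $2-u^1(x^1)-u^2(x^2)$. It is nonnegative and has mean zero under $S$.

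Put $t^1=u^1$ and $t^2=2-u^2$. These functions take values in $(0,2)$, and

$$t^1(x^1)\le t^2(x^2)\ \text{ on }\Omega,\quad\text{with equality if }S(x)>0. \tag{A-6}$$

On the support of $S$, write $t(x)$ for the common value. We call the values of $t^1$ and $t^2$ *levels*. Choose $\zeta>0$ so that all levels lie in $[\zeta,2-\zeta]$.

Let $f^j=\operatorname{sign}(u^j-1)$, with $\operatorname{sign}0=0$. Then $f^1(x^1)+f^2(x^2)\le0$ on $\Omega$, with equality on the support of $S$. So every $S'\in\mathbf P_\Omega$ satisfies

$$\Delta(S')\ge\sum_j\langle R^j-S'^j,f^j\rangle\ge\sum_j\langle R^j-S^j,f^j\rangle=\Delta(S).$$

Thus $S$ also minimizes $\Delta$. It remains to prove $Q_*^j\to S^j$.

*Step 2: plain IPFP.* Let $\tilde Q_k$ be the iterates (4) with $\alpha=1$. Define distributions $U=tS$ and $W=(2-t)S$. They satisfy $U^1=R^1$ and $W^2=R^2$. We show that $\tilde Q_{2l}^1\to W^1$, by the argument of Csiszár and Tusnády [8].

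On the support of $S$ we have $R^1(x^1)R^2(x^2)=W^1(x^1)U^2(x^2)$. Therefore

$$I(W\|\tilde Q_{2l})-I(W\|\tilde Q_{2l+2})=I(W^1\|\tilde Q_{2l}^1)-\Big\langle R^2,\log\frac{\tilde Q_{2l+1}^2}{U^2}\Big\rangle .$$

By Jensen's inequality, (A-6) and $\tilde Q_{2l+1}^1=R^1$, the last bracket is at most

$$\log\Big\langle\tilde Q_{2l+1}^2,\frac{2-t^2}{t^2}\Big\rangle\le\log\Big\langle R^1,\frac{2-t^1}{t^1}\Big\rangle=0 .$$

Hence $\sum_lI(W^1\|\tilde Q_{2l}^1)\le I(W\|Q_0)<\infty$, and the claim follows.

*Step 3: the reference trajectory.* Let $K\ge3$ be an odd integer, to be chosen below. For each level $\theta$ define

$$z_{K-1}(\theta)=2-\theta,\qquad z_K(\theta)=\theta,\qquad z_{k+1}=\alpha z_{k-1}+\varepsilon z_k .$$

All these numbers lie in $[\zeta,2]$. The sum $z_{k+1}+\alpha z_k$ is constant, and $z_{k+1}-z_k=-\alpha(z_k-z_{k-1})$. Hence

$$\lim_{k\to\infty}z_k(\theta)=\frac{\theta+\alpha(2-\theta)}{1+\alpha},\quad\text{which tends to 1 as }\alpha\to1. \tag{A-7}$$

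For $k\ge K$, let $k_1$ be the odd and $k_2$ the even member of $\{k-1,k\}$. Then $R_k^j=Q_{k_j}^j$. For any levels $\theta$ and $\theta'$, induction on $k$ gives

$$z_{k_2}(\theta)z_{k_1}(\theta')-z_{k_1}(\theta)z_{k_2}(\theta')=2\alpha^{k-K}(\theta'-\theta). \tag{A-8}$$

Define an error and a family of signed measures by

$$E_k=\sum_{j=1}^2\sum_{y\in\Omega_j}\left|\frac{R_k^j(y)}{z_{k_j}(t^j(y))}-S^j(y)\right|,\qquad D_{k,\theta}=z_{k_2}(\theta)Q_{k_1}-z_{k_1}(\theta)Q_{k_2}.$$

Write $\|D\|_+$ for the sum of the positive entries of $D$, and $\|D\|_1$ for the sum of the absolute values.

Let $j=j_{k+1}$. By (4), $Q_{k+1}^j=\alpha Q_{k-1}^j+\varepsilon Q_k^j$, and so $D_{k+1,\theta}^j=\alpha D_{k,\theta}^j$. Also, $Q_k$ and $Q_{k+1}$ have the same conditional distributions given $Y^j$. Thus $D_{k+1,\theta}$ has constant sign on each fibre $\{x:x^j=y\}$. For both $\|\cdot\|_+$ and $\|\cdot\|_1$ we obtain

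$$\|D_{k+1,\theta}\|=\|D_{k+1,\theta}^j\|=\alpha\|D_{k,\theta}^j\|\le\alpha\|D_{k,\theta}\|. \tag{A-9}$$

For the same reason, $\|D_{K,\theta}\|_+=\|(2-\theta)Q_K^1-\theta Q_{K-1}^1\|_+$. For fixed $K$, this tends to $\|(2-\theta)R^1-\theta\tilde Q_{K-1}^1\|_+$ as $\alpha\to1$. By Step 2, the latter tends as $K\to\infty$ to

$$M(\theta)=2\langle S,(t-\theta)_+\rangle .$$

Moreover, $E_K\to0$ as $\alpha\to1$ with $K$ fixed.

Given $\eta>0$, we can therefore fix $K$ so that the following holds for all $\alpha$ close enough to 1, all levels $\theta$ and all $k\ge K$:

$$E_K\le\eta,\qquad\|D_{k,\theta}\|_+\le\alpha^{k-K}M(\theta)+\eta,\qquad\|D_{k,\theta}\|_1\le2\alpha^{k-K}. \tag{A-10}$$

*Step 4: the marginals of $D_{k,\theta}$ are small on level $\theta$.* Let $A_j=\{x\in\Omega:t^j(x^j)>\theta\}$. By (A-6), $A_1\subseteq A_2$, and the two sets agree on the support of $S$. For $j=1,2$, the definition of $E_k$, (A-8) and (A-10) give

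$$\begin{aligned}D_{k,\theta}(A_j)&\ge z_{k_2}(\theta)Q_{k_1}(A_1)-z_{k_1}(\theta)Q_{k_2}(A_2)\\&\ge\alpha^{k-K}M(\theta)-4E_k\\&\ge\|D_{k,\theta}\|_+-\eta-4E_k .\end{aligned}$$

The same bound holds for $A_j'=\{x\in\Omega:t^j(x^j)\ge\theta\}$.

No set has $D_{k,\theta}$-measure above $\|D_{k,\theta}\|_+$. Apply this to $A_j$ with the fibres of level $\theta$ and positive measure added. Then apply it to $A_j'$ with the fibres of level $\theta$ and negative measure removed. Adding the two inequalities gives

$$\sum_{y:\,t^j(y)=\theta}|D_{k,\theta}^j(y)|\le2(\eta+4E_k). \tag{A-11}$$

*Step 5: propagation of the error.* Let $j=j_{k+1}$ and $t^j(y)=\theta$. With all $z$'s evaluated at $\theta$,

$$\left|\frac{Q_{k+1}^j(y)}{z_{k+1}}-\frac{Q_{k-1}^j(y)}{z_{k-1}}\right|=\frac{\varepsilon\,|D_{k,\theta}^j(y)|}{z_{k+1}z_{k-1}} .$$

The terms of $E_k$ for the other index do not change. Let $C$ be $8/\zeta^2$ times the number of levels. By (A-10) and (A-11),

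$$E_{k+1}\le E_k+C\varepsilon\min\{\eta+E_k,\ \alpha^{k-K}\}.$$

Fix $T>0$. Use the first term of the minimum for $\lceil T/\varepsilon\rceil$ steps, and the second term afterwards. This gives

$$\sup_{k\ge K}E_k\le2\eta e^{C(T+1)}+Ce^{-T}.$$

By Theorem 1 and (A-7), the right side also bounds $\limsup_{\alpha\to1}\sum_j\delta(Q_*^j,S^j)$. Let $\eta\to0$, and then $T\to\infty$. □

### Proof of Theorem 3.

Let $\alpha\ge1/2$, so that $c\ge1$. Constants $C_i$ depend only on $m$. We call the two states with $A=B$ *diagonal*.

*Step 1: the limit is nearly diagonal.* After the first round, the evidences with $j<m$ have all entries at least $1/16$. Also $Q_m=R_m^m\ge1/8$ on the diagonal. Hence $\Phi_m\ge\kappa^c$ on the diagonal, where $\kappa=16^{-(m+1)}$.

Every value of $A$ and of $B$ occurs in a diagonal state. Lemma 1 therefore shows, for all $k\ge m$, that $R_k^j\ge\kappa$ for $j<m$ and that $R_k^m\ge\kappa$ on the diagonal. It also gives

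$$\sum_{k>m,\ j_k<m}\ \sum_yg_k(y)\le2c\log(1/\kappa). \tag{A-12}$$

Consider a step $k>m$ with $j=j_k<m$, and let $f_k=R_k^j/Q_{k-1}^j$. Clearly $f_k\ge\kappa$. Every round after the first starts with $Q$ equal to the current $m$th evidence, so the diagonal entries of $Q$ stay at least $\kappa^m$. Thus $\kappa\le f_k\le\kappa^{-m}$. On this range, $(\log f_k)^2\le C_1\psi(1/f_k)\le C_1g_k$.

Fix an off-diagonal state $x$. For $n\ge2$, let $\lambda_n$ be the product of the $m-1$ factors $f_k(x^{j_k})$ in round $n$. That round multiplies the $m$th evidence at $x$ by $1+\varepsilon(\lambda_n-1)$. Since $\log\lambda_n$ is bounded,

$$\lambda_n-1\le\log\lambda_n+C_2(\log\lambda_n)^2\le\sum_k\big(\log f_k+C_3g_k\big)(x^{j_k}),$$

where the sum is over those $m-1$ steps.

By (5), $\log f_k=g_k-c\log(R_k^j/R_{k-1}^j)$, and the last term telescopes for each $j$. Using (A-12) and $R_k^j\ge\kappa$, every partial sum of $\sum_{n\ge2}(\lambda_n-1)$ is at most $C_4c$. Now $\varepsilon c\le1$ and $R_m^m(x)\le\sigma+\varepsilon$. Since $R_k^m\to Q_*$, we conclude that

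$$Q_*(A\ne B)\le2e^{C_4}(\sigma+\varepsilon). \tag{A-13}$$

*Step 2: comparison with the optimum.* Write $F_\sigma$ for any of the three aggregates of Example 2, allowing $\sigma=0$. For $0\le w<1$, let $S_w$ have mass $(1-w)/2$ on each diagonal state and mass $w$ on $(A,B)=(0,1)$.

On diagonal distributions, $F_0$ is convex and invariant under exchange of the two states. It is therefore least at $S_0$. Also, $F_\sigma(S)$ is jointly lower semicontinuous in $(\sigma,S)$. So (A-13) and compactness give

$$\liminf_{\sigma\to0}\ \inf_{Q_0>0}\ \liminf_{\alpha\to1}F_\sigma(Q_*)\ge F_0(S_0). \tag{A-14}$$

Mixing $S_w$ with weight $\sigma$ of the uniform distribution shows that

$$\limsup_{\sigma\to0}\ \min F_\sigma\le F_0(S_w). \tag{A-15}$$

The derivative of $\Psi_0(S_w)$ at $w=0$ is $1-\tfrac32\ell<0$. Here $R^m$ contributes $1$, each of the $2\ell$ biased evidences contributes $-3/4$, and the uniform evidence contributes $0$. So $\Psi_0(S_w)<\Psi_0(S_0)$ for some $w$. By (A-14) and (A-15), the first assertion holds for all small $\sigma$.

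The distribution $S_{3/4}$ satisfies all $2\ell$ biased evidences, and direct evaluation of the remaining terms gives $F_0(S_{3/4})\le4$. On the other hand, (1) gives

$$F_0(S_0)\ge2\ell\,h^2\big((\tfrac78,\tfrac18),(\tfrac12,\tfrac12)\big)=\ell(3-\sqrt7)\ge\frac\ell3\ge\frac m{12}.$$

The second assertion follows for all small $\sigma$. The minima are positive because the evidences disagree on the marginal of $A$. □

### Proof of Theorem 4.

Put $J(S)=\sum_jI(S^j\|R^j)$. Take the mean of (6) under $S\in\mathbf P_\Omega$, and use $c^{-1}\log(Q_*/Q_0)\le\beta$. This gives

$$\sum_jI(S^j\|Q_*^j)+\sum_j\langle S^j,\gamma^j\rangle\le J(S)+\beta. \tag{A-16}$$

(a) If $H_{\min}\ge1/8$, then $H(Q_*)\le2m\le16mH_{\min}$. Otherwise let $S$ minimize $H$, and let

$$B=\{x\in\Omega:\ S^j(x^j)>4R^j(x^j)\text{ for some }j\}.$$

If $a>4b\ge0$, then $a\le4(\sqrt a-\sqrt b)^2$. Hence $S(B)\le4H_{\min}\le1/2$.

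Let $U$ be $S$ conditioned on the complement of $B$. Then $U^j\le8R^j$ for all $j$, so $J(U)\le15H(U)$ by (2). Moreover,

$$h^2(S,U)=2-2\sqrt{1-S(B)}\le8H_{\min}.$$

The triangle inequality for $h$ gives $H(U)\le2H_{\min}+16mH_{\min}\le18mH_{\min}$. Applying (1) and (A-16) to $U$,

$$H(Q_*)\le2H(U)+2\sum_jI(U^j\|Q_*^j)\le32H(U)+2\beta\le576\,mH_{\min}+2\beta .$$

(b) Let $S$ minimize $\Psi$, and put $\omega=\Psi_{\min}+\beta\le r/100$. By (1), entrywise,

$$|\sqrt{S^j}-\sqrt{R^j}|\le\sqrt\omega\le0.1\sqrt{R^j}.$$

So (2) gives $J(S)\le4.41\Psi_{\min}$, and the right side of (A-16) is at most $4.41\omega$. Consequently

$$|\sqrt{Q_*^j}-\sqrt{S^j}|\le2.1\sqrt\omega\le0.21\sqrt{R^j}\le\tfrac14\sqrt{S^j},$$

that is, $9/16\le Q_*^j/S^j\le25/16$. The mean of (6) under $Q_*$, together with (A-16), now yields

$$J(Q_*)\le\sum_j\langle Q_*^j,\gamma^j\rangle\le\tfrac{25}{16}\cdot4.41\,\omega\le7\omega. \tag{A-17}$$

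Put $u^j=R^j/Q_*^j$, $s^j=S^j/Q_*^j$ and $\xi^j=\psi(u^j)-\gamma^j$. Since $\log s=s-1-\psi(s)$,

$$\Psi(Q_*)-\Psi(S)=\sum_j\langle S^j-Q_*^j,u^j\rangle-\sum_j\langle R^j,\psi(s^j)\rangle .$$

Substitute $u=1+\log u+\psi(u)$ and use (6). The first sum becomes

$$\frac1c\Big\langle S-Q_*,\log\frac{Q_*}{Q_0}\Big\rangle+\sum_j\langle S^j-Q_*^j,\xi^j\rangle .$$

Its first term is at most $\beta$, because $I(Q_*\|Q_0)\ge0$.

We have $s^j\le2$, and $\psi(s)\ge(s-1)^2/4$ on $(0,2]$. Maximizing each summand below over $s^j$, we obtain

$$\Psi(Q_*)-\Psi(S)-\beta\le\sum_{j,y}\Big[Q_*^j\xi^j(s^j-1)-\tfrac14R^j(s^j-1)^2\Big]\le\frac1r\sum_{j,y}(Q_*^j\xi^j)^2 .$$

The array $Q_*^j\xi^j$ is the difference of the nonnegative arrays $Q_*^j\psi(u^j)$ and $Q_*^j\gamma^j$. The first has total $J(Q_*)$, so by (A-17) both have total at most $7\omega$. The last sum is therefore at most $98\omega^2$. □

### Proof of Theorem 5.

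Let $A,B$ be binary, $Y^1=Y^2=(A,B)$ and $Y^3=A$. Let $a_j$ be the probability of $A=1$ under the current $j$th evidence. For $j=1,2$, let $b_j$ be its conditional probability of $B=1$ given $A=1$. For $0<\eta\le1/8$, take the initial values

$$a_1=a_2=\tfrac12,\qquad a_3=\tfrac{1+\eta}2,\qquad b_1=\tfrac12-\eta,\qquad b_2=\tfrac12+\eta,$$

with $B$ uniform given $A=0$. Then $r\ge1/8$. Comparison with the uniform distribution gives $0<\Psi_{\min}=O(\eta^2)$.

The first round changes these five numbers by $O(\varepsilon)$. By (4), each later round performs the following assignments, in the order written:

$$a_1\leftarrow\alpha a_1+\varepsilon a_3,\qquad b_1\leftarrow b_1+\varepsilon\frac{a_3}{a_1}(b_2-b_1),$$

$$a_2\leftarrow\alpha a_2+\varepsilon a_1,\qquad b_2\leftarrow b_2+\varepsilon\frac{a_1}{a_2}(b_1-b_2),\qquad a_3\leftarrow\alpha a_3+\varepsilon a_2 .$$

For small $\varepsilon$ all $a_j$ stay in $[1/3,2/3]$. Up to a uniform error $O(\varepsilon^2)$, one round is then an Euler step of size $\varepsilon$ for the system

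$$\dot a_1=a_3-a_1,\qquad\dot a_2=a_1-a_2,\qquad\dot a_3=a_2-a_3,$$

$$\dot b_1=\frac{a_3}{a_1}(b_2-b_1),\qquad\dot b_2=\frac{a_1}{a_2}(b_1-b_2).$$

So the iterates converge to its solution on bounded time intervals as $\varepsilon\to0$.

Each round multiplies $|b_2-b_1|$ by at most $(1-\varepsilon/2)^2$ and moves each $b_j$ by at most $2\varepsilon|b_2-b_1|$. The total movement of $b_j$ after $T/\varepsilon$ rounds is thus $O(e^{-T})$, uniformly in small $\varepsilon$. Hence, as $\alpha\to1$, the number $b_*=Q_*(B=1\mid A=1)$ tends to the common limit $b_\infty$ of $b_1(t)$ and $b_2(t)$.

Write $a_j(t)=(1+\eta v_j(t))/2$. The $v_j$ solve the same linear system as the $a_j$, start from $(0,0,1)$, and stay in $[0,1]$. Uniformly in $t$,

$$b_2-b_1=2\eta\,e^{-(2+O(\eta))t},\qquad\dot b_1+\dot b_2=\big(\eta(v_2+v_3-2v_1)+O(\eta^2)\big)(b_2-b_1).$$

The integrals $\hat v_j=\int_0^\infty e^{-2t}v_j\,dt$ satisfy $3\hat v_1=\hat v_3$, $3\hat v_2=\hat v_1$ and $3\hat v_3=\hat v_2+1$. So $(\hat v_1,\hat v_2,\hat v_3)=(3,1,9)/26$, and integration gives

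$$b_\infty=\tfrac12+\tfrac2{13}\eta^2+O(\eta^3).$$

Changing $Q_*(B=1\mid A=1)$ from $b_*$ to $1/2$, with the marginal of $A$ and the other conditional fixed, lowers $\Psi$ by exactly

$$I\big((\tfrac12,\tfrac12)\,\big\|\,(b_*,1-b_*)\big)\ge2(b_*-\tfrac12)^2 .$$

Therefore

$$\liminf_{\alpha\to1}\Psi(Q_*)-\Psi_{\min}\ge\tfrac8{169}\eta^4-O(\eta^5).$$

Since $\Psi_{\min}=O(\eta^2)$, the theorem follows by taking $\eta$ small. □
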